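# How Much Must a Blind Attacker See? The Sample Complexity of Poisoning a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who knows the true distribution and injects a fraction $\varepsilon$ of the data can force squared error of order $\varepsilon^2$ in Gaussian mean estimation. We ask how much the attacker has to know. Our attacker sees $k$ clean samples in dimension $d$ and then chooses an arbitrary malicious distribution. Against learners with $n=\mathrm{poly}(d)$ samples, the threshold for full damage is $k_*=\min\{d^2,d/\varepsilon^2\}$. A logarithmic factor above it, the attacker forces error $\varepsilon^2$ up to logarithms. Any polynomial factor below it, the error decays polynomially in $n$ under every attack. For $k=d^\kappa$ below the threshold and $1\le\kappa\le2$, the minimax risk is $(d/n)^{2-\kappa}(\varepsilon^2)^{\kappa-1}$ within a factor $d^{5/4}$ and logarithms. When the learner knows which samples the attacker saw, we find the risk up to logarithms alone, provided $k$ is somewhat below $d/\varepsilon$ or $n\varepsilon^2$ exceeds an explicit power of $d$. The estimators rest on an outlier filter whose decisions are nearly independent of the clean data.

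## 1 Introduction

Lower bounds in robust statistics are built from contaminating distributions that depend on the unknown parameter. Read as attacks, they presuppose that the attacker has already solved the learner's problem. Beatson, Wang and Liu [1] raised this objection and introduced the *blind attacker*, who injects data without knowing the distribution of interest. They proved lower bounds for two such attacks, and left optimal attacks and optimal estimators open.

A realistic attacker is neither blind nor omniscient, since it can usually collect some data of its own. We therefore measure its knowledge by the number $k$ of clean samples it has seen, and study the learner's risk as a function of $k$. We do so for the basic problem of high-dimensional robust statistics, estimating the mean of $N(\theta,I_d)$.

One might expect $k\approx d$ samples to be enough, because they determine the distribution to small constant total variation distance. For small $\varepsilon$, such an attacker in fact costs the learner only logarithmic factors. As $k$ grows, the exponent in the rate of convergence degrades continuously. Full damage becomes possible in either of two ways. With about $d/\varepsilon^2$ samples the attacker can learn $\theta$ to accuracy $\varepsilon$. With $d^2$ samples it succeeds however small $\varepsilon$ is, even if its own estimate is far less accurate than the learner's. Our upper bounds show that no attack succeeds with polynomially fewer samples than both.

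## 2 Setting and contributions

### 2.1 Setting

Let $F_\theta=N(\theta,I_d)$, with density $f_\theta$.

1. Nature draws $\theta\sim N(0,I_d)$.
2. The attacker observes $Y_1,\dots,Y_k$, i.i.d. from $F_\theta$. Using these and private randomness, it chooses any distribution $G$ on $\mathbb R^d$.
3. The learner observes $Z_1,\dots,Z_n$, i.i.d. from $(1-\varepsilon)F_\theta+\varepsilon G$.

Here $\varepsilon$ is $1-\alpha$ in the notation of [1]. The case $k=0$ is a blind attacker, and $k=\infty$ is Huber's adversary. The prior is what makes ignorance meaningful: under a supremum over $\theta$, an attacker would be credited for guessing $\theta$ correctly.

A *blind learner* sees only $Z_{1:n}$. An *informed learner* also sees $Y_{1:k}$, as when the attacker works from public data. Unlike the informed learner of [1], it is not told $G$. Both learners know $d,k,n,\varepsilon$.

We give two attacks (Theorems 1 and 4), and two estimators that work against all attacks (Theorems 2 and 3).

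### 2.2 Related work

The closest work is [1], whose lower bounds concern one-dimensional means and linear regression and come without matching estimators. Theorem 4 adapts its mimic attack to small $\varepsilon$.

In Huber's model [2] the minimax squared error is of order $d/n+\varepsilon^2$, as shown by Chen, Gao and Ren [3]. To our knowledge this was also the best available guarantee in the range of $k$ that we study. Work on *oblivious* adversaries [4–6] hides the training sample from the attacker but allows it to know the distribution.

Another line of work obtains consistency by restricting the form of the contamination, to mean shifts [7, 8] or to missing observations [9]. For Gaussians the error then decays only logarithmically in $n$. We leave the form of $G$ unrestricted and obtain polynomial decay.

Our model is also a smoothed analysis [10], in which $\theta$ is perturbed by roughly $N(0,I_d/k)$ after the attacker commits. Higher moments were used for smoothed robust subspace recovery in [11], where the outliers themselves are perturbed.

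Several ingredients of our proofs have known origins. Filtering by polynomial thresholds comes from [12]. Our filter chooses its thresholds by the exponential mechanism [13] and is analyzed by a PAC-Bayes margin argument [14]. We iterate the noncommutative Khintchine inequality as in [15], and use tensor power iteration as in [16]. The masking attack resembles the Gaussian mechanism for releasing functions [17].

Section 3 fixes notation and tools. Section 4 states the results, Section 5 derives the rates and the threshold, and Section 6 concludes. The theorems are proved in the appendix.

## 3 Background and problem formulation

### 3.1 Notation

Fix an arbitrary integer $A\ge2$. Positive constants $c,C$ depend only on $A$ and may change between occurrences, while $c_0=c_0(A)$ is a fixed small constant. Throughout, $d$ is large in terms of $A$, and
$$\varepsilon^2\le c_0,\qquad d/\varepsilon^2\le n\le d^A .$$
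For $n<d/\varepsilon^2$, sampling error dominates even in Huber's model.

Put $L=\log n$. We write $a\lesssim b$ for $a\le L^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-4}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathrm{sv}_i$ the $i$th largest singular value.

Let $B\subset[n]$ index the malicious points. By Gaussian conjugacy,
$$\theta=\mu+\delta,\qquad \mu=\frac{\sum_i Y_i}{k+1},\qquad \delta\sim N(0,\sigma^2I_d),\qquad \sigma^2=\frac1{k+1},$$
where **$\delta$ is independent of $(Y_{1:k},G,B,(Z_i)_{i\in B})$**. The attacker's uncertainty has radius $r=\sigma\sqrt d$. W.h.p., $\|\delta\|\le2r$ and $|B|\le2\varepsilon n$.

### 3.2 Minimax framework

The minimax risk is
$$\mathfrak M=\inf_{\hat\theta}\ \sup_{\text{attacks}}\ \mathbb E\|\hat\theta-\theta\|^2 .$$
We write $\mathfrak M^{\rm I}$ for informed learners and $\mathfrak M^{\rm B}$ for blind ones. Then $\mathfrak M^{\rm I}\le\mathfrak M^{\rm B}$. Since the attacker may discard samples, $\mathfrak M^{\rm B}$ is nondecreasing in $k$.

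Let $J\ge1$ be the least integer with $n\varepsilon^2\le d^{J+1}$. Then $d^J\le n\varepsilon^2$ and $J\le A-1$. For $d\le k\le d^2$ define
$$\boxed{\ \Psi=\min\Big\{\varepsilon^2\Big(\frac{k}{d^2}\Big)^{J-1},\ \frac dn\Big(\frac kd\Big)^{J}\Big\}.\ }$$
This increases from $d/n$ at $k=d$ to $\varepsilon^2$ at $k=d^2$. It arises from the tradeoff
$$\psi_j=\varepsilon^2(k/d^2)^j+(d/n)(k/d)^j .$$
The ratio of the second term to the first is $d^{j+1}/(n\varepsilon^2)$, so
$$\min\{\psi_{J-1},\psi_J\}\le2\Psi. \tag{1}$$

### 3.3 Tools

**(F1)** [3, Theorem 2.1] Under our assumptions, Tukey's median $\tilde\theta$ satisfies $\|\tilde\theta-\theta\|\le C\varepsilon$ w.h.p., for every $\theta$ and $G$.

**(F2)** [18] A polynomial $q$ of degree at most $m$ in standard Gaussians satisfies $\|q\|_p\le(p-1)^{m/2}\|q\|_2$ for $p\ge2$. Hence $\mathbb P(|q|>(CL)^{m/2}\|q\|_2)\le n^{-20}$.

**(F3)** [19, Theorem 1.5] Let $D_a$ be $d_1\times d_2$ matrices and $s_a$ independent standard Gaussian or Rademacher variables. With $v=\max\{\|\sum D_aD_a^\top\|,\|\sum D_a^\top D_a\|\}$,
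$$\mathbb P\Big(\Big\|\sum s_aD_a\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/2v}.$$

**(F4)** [20] Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb P(|\xi_i|>t)\le Ce^{-ct^{2/m}}$ for some $2\le m\le A$. Then $|\sum\xi_i|\le C(\sqrt{nt}+t^{m/2})$ with probability at least $1-2e^{-t}$.

## 4 Main results

### 4.1 Informed learner

**Theorem 1 (Masking attack).** *Let $d\le k\le d^2$. There is a single attack under which every informed learner has*
$$\mathbb E\|\hat\theta-\theta\|^2\gtrsim\min\{\Psi,d/k\}.$$
*In particular, $\mathfrak M^{\rm I}\gtrsim\Psi$ if also $k\le d/\varepsilon^2$.*

The attacker multiplies $f_\mu$ by a random polynomial of degree $J$. Its coefficients conceal a change of $\theta$ in the first $J$ moments, and sampling noise conceals the rest. The next theorem shows that this attack is optimal up to logarithms.

**Theorem 2 (Optimal informed estimator).** *Let $k=d^\kappa$ satisfy $d\le k\le\min\{d^2,c_0d/\varepsilon^2\}$. Suppose that either*

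*(a) $k\le d/(\varepsilon L^{C})$ for a large enough $C$, or*

*(b) $\kappa<2$ and $n\varepsilon^2\ge d^{\,2+4/(2-\kappa)}$.*

*Then $\mathfrak M^{\rm I}\approx\Psi$.*

**Remarks.** The gain does not come from using $Y_{1:k}$ as extra data: alone they give error about $d/k$, which exceeds $\varepsilon^2$. The mechanism is as follows. The clean points contribute $\delta^{\otimes(j+1)}$ to the Hermite moment tensor about $\mu$. After filtering, the malicious points contribute a tensor of norm about $\varepsilon$ that is independent of $\delta$. Contracting $j$ indices with $\delta/\|\delta\|$ turns the first into $r^j\delta$ and shrinks the second to $\varepsilon d^{-j/2}$. The resulting bias is $\varepsilon(r\sqrt d)^{-j}$, which decreases in $j$ when $k\ll d^2$.

### 4.2 Blind learner

**Theorem 3 (Blind estimator).** *If $d\le k\le\min\{d^2,c_0d/\varepsilon^2\}$, then*
$$\Psi\lesssim\mathfrak M^{\rm B}\lesssim(k/d)\,\Psi .$$

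The blind learner does not know $\mu$. It tries exponentially many centers and directions, and keeps the choice whose weighted moment matrix is closest to rank one. A wrong choice could mislead it only if the malicious points determined a plane unusually close to a block of $\theta$. This is unlikely enough to survive a union bound.

The restriction $k\le c_0d/\varepsilon^2$ is necessary up to a logarithm.

**Theorem 4 (Signed mimic attack).** *If $k\ge CLd/\varepsilon^2$, then $\mathfrak M^{\rm B}\ge c\varepsilon^2/L$.*

**Remarks.** The mimic attack of [1] prevents identification when half of the data is malicious. Ours plants a decoy of full weight $1-\varepsilon$ on a budget of $\varepsilon$, by subtracting a multiple of $f_\mu$.

## 5 Minimax rates of convergence under limited knowledge

### 5.1 The rate

**Proposition 1 (Interpolation).** *Let $k=d^\kappa$ be as in Theorem 3, and put $\Lambda=(d/n)^{2-\kappa}(\varepsilon^2)^{\kappa-1}$. Then $\Lambda\le\Psi\le d^{1/4}\Lambda$, and*
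$$\Lambda\lesssim\mathfrak M^{\rm I}\le\mathfrak M^{\rm B}\lesssim d^{5/4}\Lambda .$$

*Proof.* Write $n\varepsilon^2=d^{J+f}$ with $f\in[0,1]$. The two terms of $\Psi$ equal $\Lambda d^{f(2-\kappa)}$ and $\Lambda d^{(1-f)(\kappa-1)}$. The exponents are nonnegative and their product is at most $1/16$. Now apply Theorems 1 and 3. ∎

The power $5/4$ does not depend on $A$, so the exponent of $n$ is determined for both learners. For example, an attacker with $d^{3/2}$ samples slows the squared error from order $n^{-1}$ to order $n^{-1/2}$, as long as $\varepsilon\ll d^{-1/4}$.

### 5.2 The threshold

**Proposition 2 (Sample complexity of poisoning).** *Let $k_*=\min\{d^2,d/\varepsilon^2\}$.*

1. *If $k\ge CLk_*$, then $\mathfrak M^{\rm B}\approx\varepsilon^2$.*
2. *If $k\le\min\{d^{2-\gamma},c_0d/\varepsilon^2\}$ with $0<\gamma\le1$, then $\mathfrak M^{\rm B}\lesssim d^{5/4}\,\varepsilon^2\,(d/(n\varepsilon^2))^{\gamma}$.*
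3. *If $k\le d$, then $\mathfrak M^{\rm B}\lesssim d/n$.*

*Proof.* We use monotonicity in $k$ throughout. The upper bound in part 1 follows from (F1). For the lower bound, apply Theorem 1 at $k=d^2$ if $\varepsilon^2\le1/d$, and Theorem 4 otherwise. Part 2 is Proposition 1 at $\max\{k,d\}$. Part 3 is Theorem 3 at $k=d$. ∎

## 6 Discussion

Must an attacker solve the learner's problem in order to do full damage? For a Gaussian mean the answer is essentially yes when $\varepsilon\gg d^{-1/2}$, and no when $\varepsilon\ll d^{-1/2}$. In both cases the floor $\varepsilon^2$ disappears against attackers with polynomially fewer than $k_*$ samples.

The threshold and the exponent of $n$ are settled, but some gaps remain. The bounds differ by a factor $k/d$ for the blind learner, and also for the informed learner outside conditions (a) and (b). Our results concern polynomial sample sizes and identity covariance. We make no claim of computational efficiency for the estimators.

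## References

1. A. Beatson, Z. Wang and H. Liu, Blind attacks on machine learners, NIPS, 2016.
2. P. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.*, 1964.
3. M. Chen, C. Gao and Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, *Ann. Statist.*, 2018.
4. S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody and A. Thakurta, arXiv:2003.12020.
5. C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan, arXiv:2307.10273.
6. G. Blanc and G. Valiant, Adaptive and oblivious statistical adversaries are equivalent, STOC, 2025.
7. S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference, *IEEE Trans. Inf. Theory*, 2025.
8. I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu, arXiv:2602.22130.
9. K. Verchand, A. Pensia, S. Haque and R. Kuditipudi, arXiv:2603.16712.
10. D. Spielman and S.-H. Teng, Smoothed analysis of algorithms, *J. ACM*, 2004.
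11. A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, arXiv:1811.12361.
12. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, arXiv:1604.06443.
13. F. McSherry and K. Talwar, Mechanism design via differential privacy, FOCS, 2007.
14. J. Langford and J. Shawe-Taylor, PAC-Bayes and margins, NIPS, 2002.
15. U. Haagerup and G. Pisier, Bounded linear operators between C\*-algebras, *Duke Math. J.*, 1993.
16. A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky, Tensor decompositions for learning latent variable models, *JMLR*, 2014.
17. R. Hall, A. Rinaldo and L. Wasserman, Differential privacy for functions and functional data, *JMLR*, 2013.
18. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
19. J. Tropp, User-friendly tail bounds for sums of random matrices, arXiv:1004.4389.
20. F. Götze, H. Sambale and A. Sinulis, Concentration inequalities for polynomials in α-sub-exponential random variables, *Electron. J. Probab.*, 2021.

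## Appendix

When $d\le k\le d^2$ we have $1/(2d)\le r^2\le1$.

It suffices to prove upper bounds w.h.p. Indeed, project the estimate onto the ball of radius $2\sqrt d$ about the origin, which contains $\theta$ w.h.p. By Cauchy–Schwarz, the failure event then adds at most $Cd/n^2$ to the risk.

### A A filter that ignores the clean data

A filter that examines the whole sample could make the surviving malicious points depend on $\delta$, which would defeat the contraction argument. The following one does not.

Fix a center $\nu\in\mathbb R^d$. For $1\le m\le A$, let $\phi_m(z)\in\mathbb R^{N_m}$ list the multilinear monomials in $z-\nu$ of degree at most $m$, so $N_m\le2d^m$. Put $T=(CL)^{A/2}$ with $C$ large.

Define a law $\pi$ on subsets of $\mathbb R^d$. Draw $m$ uniformly from $[A]$ and $v\sim N(0,I/N_m)$. Set $W=\{z:|\langle v,\phi_m(z)\rangle|>T\}$ if $\|v\|\le3$, and $W=\emptyset$ otherwise.

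**The filter.** Start with $S=\{i:\|Z_i-\nu\|\le3\sqrt d\}$. For $t=1,\dots,8n$, draw $W_t$ with density proportional to
$$2^{\#\{i\in S:\ Z_i\in W\}}$$
with respect to $\pi$, and delete from $S$ all $i$ with $Z_i\in W_t$. Call the final set $S_\nu$, and put $O_\nu=S_\nu\cap B$.

The *ideal filter* is the same procedure run on the malicious points only. Its output $O^0_\nu$ is independent of $\delta$, jointly with those points, whenever $\nu$ is a function of $Y_{1:k}$.

**Lemma 1 (Decoupling).** *Condition on $\mathcal D=(Y_{1:k},G,\theta,B,(Z_i)_{i\in B})$. Suppose $\nu$ is determined by $\mathcal D$ and $\|\theta-\nu\|\le8$.*

*(i) For every family $\mathcal E$ of index sets, $\mathbb P(O_\nu\in\mathcal E)\le2\,\mathbb P(O^0_\nu\in\mathcal E)$.*

*(ii) The number $R$ of clean points in $\bigcup_tW_t$ satisfies $\mathbb P(R\ge h)\le2n^{-4h}$.*

*(iii) With probability at least $1-e^{-n}$, for all $m\le A$ and all unit vectors $u$,*
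$$\sum_{i\in O^0_\nu}\langle u,\phi_m(Z_i)\rangle^2\lesssim|B|+d^m. \tag{2}$$

*Proof.* The monomials are orthonormal under $F_\nu$. By (F2) and Cauchy–Schwarz, every possible $W$ satisfies
$$F_\theta(W)\le e^{\|\theta-\nu\|^2/2}F_\nu(W)^{1/2}\le n^{-7}.$$
Fix a path $(W_1,\dots,W_{8n})$. Averaging over the clean points gives
$$\mathbb E\,(2\lambda)^R\le(1+16\lambda n^{-6})^n\le2\qquad(1\le\lambda\le n^4). \tag{3}$$

Compare the densities of this path under the two filters. The malicious points surviving each round are the same in both. Clean points only increase the normalizing constants. Each clean point contributes a factor 2 to the numerators at most once, because it is then deleted. So the real density is at most $2^R$ times the ideal density.

The ideal density does not involve the clean points, and $O_\nu$ and $O^0_\nu$ are the same function of the path. Thus (3) with $\lambda=1$ gives (i). Taking $\lambda=n^4$ and using $\mathbf 1\{R\ge h\}\le\lambda^{R-h}$ gives (ii).

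For (iii), let $Q$ be the current normalizing constant of the ideal filter. It never increases. While $Q>2$, a round deletes nothing with probability at most $1/Q<1/2$. At most $n$ rounds delete something. So the final $Q$ exceeds 2 with probability at most $\mathbb P(\mathrm{Bin}(8n,\frac12)\le n)\le e^{-n}$.

Suppose $Q\le2$ at the end. Fix $m$, a unit vector $u$ and $t\ge T$. Let $h(t)$ count the survivors with $|\langle u,\phi_m(Z_i)\rangle|>t$. Take $v=(T/t)u+\zeta$ with $\zeta\sim N(0,I/N_m)$. Since $\zeta$ is symmetric and $\mathbb P(\|\zeta\|\le2)\ge3/4$, each of these survivors lies in the corresponding $W$ with probability at least $3/8$.

The law of $v$ has KL divergence $N_mT^2/(2t^2)$ from $N(0,I/N_m)$. The variational inequality $\mathbb E_{P'}g\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^g$ therefore gives
$$\tfrac38(\log2)\,h(t)\le N_mT^2/(2t^2)+\log(2A).$$
Survivors have $\|\phi_m(Z_i)\|\le Cd^{m/2}$. So the sum in (2) is at most
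$$T^2|B|+\int_T^{Cd^{m/2}}2t\,h(t)\,dt\lesssim|B|+d^m.\qquad∎$$

Part (i) is multiplicative, so it transfers even exponentially small probabilities from the ideal filter to the real one.

From now on the coordinates are split into at most $A+1$ disjoint blocks, each of size at least $b=d/(2A+2)$. A superscript $(l)$ denotes restriction to block $l$, and $z_i=Z_i-\nu$. Put $\beta=1/(12\sqrt{2A+2})$, so that $\sigma\sqrt b=12\beta r$.

**Lemma 2 (Random contraction).** *Let $O\subset B$ index fixed points satisfying (2), with $|B|\le2\varepsilon n$. Let $x_i$ and $y_i$ each evaluate at $z_i$ a fixed list of distinct multilinear monomials, of degrees at most $p$ and $q$ respectively, in coordinates outside blocks $1,\dots,j$. Assume $\max\{p,q\}+j\le A$. If $s_1,\dots,s_j$ are independent standard Gaussian or Rademacher vectors, then w.h.p.*
$$\Big\|\sum_{i\in O}\prod_{l=1}^j\langle s_l,z_i^{(l)}\rangle\,x_iy_i^\top\Big\|\lesssim\max_{0\le h\le j}\sqrt{(\varepsilon n+d^{p+h})(\varepsilon n+d^{q+j-h})}.$$

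*Proof.* For $j=0$, use (2) and Cauchy–Schwarz. For $j\ge1$, condition on $s_1,\dots,s_{j-1}$ and write the matrix as $\sum_as_{j,a}D_a$. By (F3), its norm is w.h.p. at most $C\sqrt L$ times the larger of the norms of the vertical and horizontal concatenations of the $D_a$. These are matrices of the same form with $j-1$ factors, in which $x_i$ is replaced by $x_i\otimes z_i^{(j)}$, or $y_i$ by $y_i\otimes z_i^{(j)}$. Induction finishes the proof. ∎

Finally put $\eta_j=\varepsilon d^{-j/2}+\sqrt{d/n}$, so that $\eta_j^2/r^{2j}\le C\psi_j$.

### B Proof of Theorem 3

The lower bound is Theorem 1. By (1), it suffices to achieve error $\lesssim\eta_j/r^{j+1}$ for each fixed $0\le j\le J$. Use blocks $0,\dots,j+1$. We estimate $\theta^{(0)}$, and the other blocks are estimated by relabeling. By (F1) and the choice of $c_0$, w.h.p. $\|\tilde\theta-\theta\|\le\beta r$.

**The estimator.** A *candidate* is a pair $(\nu,s)$, where $\nu\in\sigma\mathbb Z^d$ and $s=(s_1,\dots,s_j)$ consists of sign vectors on blocks $1,\dots,j$. Put $u_l=s_l/\|s_l\|$. The candidate is *admissible* if
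$$\|\tilde\theta-\nu\|\le3r\qquad\text{and}\qquad\langle u_l,(\tilde\theta-\nu)^{(l)}\rangle\ge2\beta r\quad(1\le l\le j).$$
Let $[\cdot]_T$ denote clipping to $[-T,T]$. Run the filter at $\nu$ and form
$$M(\nu,s)=\frac1n\sum_{i\in S_\nu}\Big[\prod_{l=1}^j\langle u_l,z_i^{(l)}\rangle\Big]_T\,x_iy_i^\top,\qquad x_i=(1,z_i^{(0)}),\quad y_i=z_i^{(j+1)}.$$

Choose the admissible candidate minimizing $\mathrm{sv}_2(M)$. Scale the leading left singular vector of $M$ to the form $(1,\hat z)$. Output $\nu^{(0)}+\hat z$, projected onto the unit ball about $\tilde\theta^{(0)}$. If any step is undefined, output $\tilde\theta^{(0)}$.

For the analysis, imagine that the filter has been run at every grid point.

**Step 1: the candidates.** Let $\nu^*$ be the grid point nearest to $\mu$, and let $s_l^*=\mathrm{sign}(\delta^{(l)})$. W.h.p. the average of $|\delta_a|$ over each block is at least $3\sigma/4$. Since $\|\mu-\nu^*\|_\infty\le\sigma/2$,
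$$\langle u_l^*,(\theta-\nu^*)^{(l)}\rangle\ge\sigma\sqrt b/4=3\beta r.$$
Also $\|\tilde\theta-\nu^*\|\le\beta r+2r+r/2\le3r$. So $(\nu^*,s^*)$ is admissible.

Every admissible candidate belongs to $\mathcal C=\{(\nu,s):\|\nu-\mu\|\le6r\}$. This set depends only on $\mu$, and a volume bound gives $|\mathcal C|\le C^d$. On the event $\|\delta\|\le2r$, Lemma 1 applies to all its centers.

**Step 2: the clean points.** Put $\bar x=(1,(\theta-\nu)^{(0)})$ and $\bar y=(\theta-\nu)^{(j+1)}$. Let $w$ be $1-|B|/n$ times the mean of the clipped product under $F_\theta$. Write
$$M=w\,\bar x\bar y^\top+N+E,$$
where $N$ is the contribution of the indices in $O_\nu$. Because the blocks are independent, $w\bar x\bar y^\top$ is the expected contribution of all clean points given $\mathcal D$.

For an admissible candidate the unclipped product has mean at least $(\beta r)^j$. Clipping changes this by at most $n^{-A}$ if the constant in $T$ is large. Hence $w\ge cr^j$.

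We claim that w.h.p. $\|E\|\lesssim\sqrt{d/n}$ throughout $\mathcal C$. For the sum over *all* clean points, divide by $T$ and apply (F4) with $m=2$ and $t=Cd$. A union bound over $\mathcal C$ and over $\frac14$-nets of the two unit spheres bounds the deviation by $CT\sqrt{d/n}$.

It remains to account for deleted clean points. W.h.p. every clean point is within $2\sqrt d$ of $\theta$, and so passes the initial norm test. By Lemma 1(ii) and a union bound, w.h.p. at most $d$ clean points are deleted at each center. The Gaussian operator norm bound and a union bound over subsets show that w.h.p. every set of at most $d$ clean points has $\|\sum x_ix_i^\top\|,\|\sum y_iy_i^\top\|\le CdL$. The deletions therefore contribute at most $CTdL/n\lesssim\sqrt{d/n}$. This proves the claim.

**Step 3: the malicious points at $(\nu^*,s^*)$.** The signs $s^*$ are uniform and independent of $\nu^*$, the malicious points and $O^0_{\nu^*}$. Survivors have $\|z_i\|\le3\sqrt d$, so by Hoeffding's inequality w.h.p. none of the malicious products is clipped. Apply Lemma 2 with $p=q=1$ to $O^0_{\nu^*}$, and transfer the conclusion by Lemma 1(i). W.h.p.,
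$$\|N(\nu^*,s^*)\|\lesssim\frac{d^{-j/2}}n\Big(\varepsilon n+\sqrt{\varepsilon n\,d^{j+1}}+d^{(j+2)/2}\Big)\lesssim\eta_j .$$

**Step 4: the malicious points do not locate $\theta$.** For each candidate, let $V$ be the span of the two leading right singular vectors of $N$, with ties broken by a fixed rule. Under the ideal filter, $V$ is independent of $\delta$, while $\bar y=\delta^{(j+1)}+(\mu-\nu)^{(j+1)}$. Bounding the Gaussian density on $V^\perp$ by its maximum gives, for small $\beta'$,
$$\mathbb P\big(\mathrm{dist}(\bar y,V)\le\beta'r\big)\le(C\beta')^{b-2}.$$
Choose the constant $\beta'$ so that $2|\mathcal C|(C\beta')^{b-2}\le e^{-d}$. By Lemma 1(i), w.h.p. the real filter gives $\mathrm{dist}(\bar y,V)>\beta'r$ for every candidate in $\mathcal C$.

**Step 5: conclusion.** Let $\eta\lesssim\eta_j$ bound $\|N(\nu^*,s^*)\|$ and all the norms $\|E\|$. Then $\mathrm{sv}_2(M(\nu^*,s^*))\le2\eta$, so the selected candidate also has $\mathrm{sv}_2(M)\le2\eta$. For that candidate, Weyl's inequality applied to $N=M-w\bar x\bar y^\top-E$ gives $\mathrm{sv}_3(N)\le3\eta$.

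Let $\Pi$ project onto $V^\perp$. Let $\omega$ be any unit vector orthogonal to the leading left singular vector of $M$. Then
$$w\,|\langle\omega,\bar x\rangle|\,\|\Pi\bar y\|\le\|\omega^\top M\|+\|N\Pi\|+\|E\|\le6\eta .$$
So $\bar x$ lies within $\rho=C\eta/r^{j+1}$ of the line spanned by that singular vector.

The first coordinate of $\bar x$ is 1, and $\|\bar x\|\le9$. If $\rho\le1/2$, it follows that $\|\hat z-(\theta-\nu)^{(0)}\|\le C\rho$. If $\rho>1/2$, the final projection bounds the error by $2\le4\rho$. ∎

### C Proof of Theorem 2

The lower bound is Theorem 1. Let $j\in\{J-1,J\}$ minimize $\psi_j$. If $j=0$, use (F1). Otherwise use blocks $0,\dots,j$, and note that $d^j\le\varepsilon n$.

Run the filter at $\nu=\mu$. By Lemma 1(ii), w.h.p. it deletes no clean point. Given an estimate $v$ of $\delta$, form
$$U(v)=\frac1n\sum_{i\in S_\mu}\prod_{l=1}^j\langle v^{(l)},z_i^{(l)}\rangle\,x_i,\qquad x_i=(1,z_i^{(0)}).$$
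Scale $U(v)$ to the form $(1,\hat z)$, and take $\hat z$ as the new estimate of $\delta^{(0)}$. One *update* does this for every block, by relabeling, from the same $v$.

**One update.** Suppose $\|v-\delta\|\le\rho\le\beta r$. Write
$$U(v)=w\,(1,\delta^{(0)})+N+E,\qquad w=(1-|B|/n)\prod_{l=1}^j\langle v^{(l)},\delta^{(l)}\rangle,$$
where $N$ is the malicious contribution. W.h.p. every block has $\|\delta^{(l)}\|\ge6\beta r$, so $w\ge cr^{2j}$.

The deviation $E$ is multilinear in the blocks of $v$. Apply (F4) with $m=j+1$ and $t=Cd$ on nets of mesh $1/(2j+2)$ of the $j+1$ unit spheres. W.h.p., for all such $v$,
$$\|E\|\le Cr^j\big(\sqrt{d/n}+d^{(j+1)/2}/n\big)\le Cr^j\sqrt{d/n}.$$

To bound $N$, write $v=\delta+e$ and expand:
$$N=\sum_{I\subset[j]}N_I\bigotimes_{l\in[j]\setminus I}e^{(l)},\qquad N_I=\frac1n\sum_{i\in O_\mu}\prod_{l\in I}\langle\delta^{(l)},z_i^{(l)}\rangle\;x_i\Big(\bigotimes_{l\in[j]\setminus I}z_i^{(l)}\Big)^{\!\top}.$$
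The matrices $N_I$ do not depend on $v$. Apply Lemma 2 to the ideal filter with $s_l=\delta^{(l)}/\sigma$, $p=1$ and $q=j-|I|$, and transfer by Lemma 1(i). Since $d^j\le\varepsilon n$, w.h.p.
$$\|N_I\|\lesssim\varepsilon\sigma^{|I|}\quad(|I|<j),\qquad\|N_{[j]}\|\lesssim\sigma^j\Big(\varepsilon+\sqrt{\varepsilon d^{j+1}/n}\Big).$$
Using $\sigma^j=r^jd^{-j/2}$, we obtain $\|N+E\|\lesssim r^j\eta_j+\varepsilon\rho^j$.

If $\|N+E\|\le w/2$, the new estimate has error at most $C\|N+E\|/w$. So there is $K=L^C$ such that w.h.p., simultaneously for all $v$ and $\rho$ as above, the updated error is at most
$$K\big(\sqrt{\psi_j}+\varepsilon\rho^j/r^{2j}\big), \tag{4}$$
provided this quantity is at most 1.

**Iteration.** Suppose an initial estimate has error at most $\rho_0$ w.h.p., where
$$\rho_0\le\beta r,\qquad K\varepsilon\rho_0^{j-1}\le r^{2j}/2. \tag{5}$$
If $\rho_0\le2K\sqrt{\psi_j}$, output it. Otherwise (4) gives the decreasing error bounds $\rho_{t+1}=K\sqrt{\psi_j}+\rho_t/2$. After $\lceil2L\rceil$ updates the error is $\lesssim\sqrt{\psi_j}$, as required by (1).

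It remains to arrange (5). In case (a), start from $\tilde\theta-\mu$, with $\rho_0=C\varepsilon$. Then (5) holds because $\varepsilon\le2r^2/L^C$ with the exponent as large as we wish.

In case (b), $j\ge J-1\ge4/(2-\kappa)\ge4$, so $\Psi\le d^{-(2-\kappa)(J-1)}\le d^{-4}$. Start from the estimator of Appendix B minus $\mu$, which gives $\rho_0\lesssim d^{-3/2}$. Then (5) holds because $r^2\ge1/(2d)$ and $\frac32(j-1)\ge j+\frac12$. ∎

### D Proof of Theorem 1

Condition on $Y_{1:k}$ and translate so that $\mu=0$. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are taken under $F_0$.

For a function $q$ with mean zero under $F_0$, let $G_q$ have density $g_q\propto f_0(1+q)_+$. Then
$$\int|g_q-f_0(1+q)|\le2\,\mathbb E_{F_0}(1+q)_- . \tag{6}$$

Let $\mathcal H_l$ be the span of the Hermite polynomials of degree exactly $l$. Its dimension is at most $d^l$. Expand $f_\delta/f_0=\sum_lH_l(\delta)$ with $H_l(\delta)\in\mathcal H_l$. Then $\langle H_l(\delta),H_l(\delta')\rangle=\langle\delta,\delta'\rangle^l/l!$. So for $\|\delta\|,\|\delta'\|\le3r$,
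$$\|H_l(\delta)-H_l(\delta')\|_2=\frac{\|\delta^{\otimes l}-\delta'^{\otimes l}\|}{\sqrt{l!}}\le\frac{l(3r)^{l-1}}{\sqrt{l!}}\|\delta-\delta'\|. \tag{7}$$

**The attack.** Put $\tau=(CL)^{-J/2}$ with $C$ large. For $1\le l\le J$, draw independent centered isotropic Gaussian vectors $q_l\in\mathcal H_l$, with standard deviation $\tau d^{-l/2}$ per coordinate. Inject $G_q$ with $q=\sum_lq_l$.

W.h.p. $\|q_l\|_2\le2\tau$ for all $l$. By (F2) and Cauchy–Schwarz, the right side of (6) is at most $2n^{-4}$ whenever $q$ has degree at most $J$ and $\|q\|_2\le3J\tau$.

**A second explanation of the data.** Define $\Delta>0$ by $d\Delta^2=c_1\tau^2\min\{\Psi,r^2\}$, for a small constant $c_1$. Fix a coordinate $a$ and put
$$\delta'=\delta+\Delta e_a,\qquad q_l'=q_l-\frac{1-\varepsilon}{\varepsilon}\big(H_l(\delta')-H_l(\delta)\big).$$
Measured in standard deviations, the shift of $\delta$ is $\Delta/\sigma\le\sqrt{c_1}$. When $\|\delta\|\le2r$, (7) shows that the shift of $q_l$ in the same units is at most
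$$\frac{C\Delta r^{l-1}d^{l/2}}{\varepsilon\tau}\le\frac{C\sqrt{c_1\Psi}}{\varepsilon}\Big(\frac{d^2}k\Big)^{(l-1)/2}\le C\sqrt{c_1}.$$
For small $c_1$, the laws of $(\delta,q)$ and $(\delta',q')$ are therefore within $1/8$ in total variation. Moreover, w.h.p. $\|\delta\|\le2r$ and $\|q\|_2,\|q'\|_2\le3J\tau$.

On that event, let $p$ and $p'$ be the densities of one observation under the two pairs. The first $J$ Hermite degrees cancel, so by (6),
$$p-p'=(1-\varepsilon)f_0D+e,\qquad D=\sum_{l>J}\big(H_l(\delta)-H_l(\delta')\big),\qquad\int|e|\le4n^{-4}.$$
By (F2) and (7), $\|D\|_4\le C\Delta r^J$.

Where $|e|\le(1-\varepsilon)f_0|D|$, we use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$ and $p\ge(1-\varepsilon)f_\delta$. Elsewhere we use $(\sqrt p-\sqrt{p'})^2\le|p-p'|\le2|e|$. This gives
$$\int(\sqrt p-\sqrt{p'})^2\le4\,\mathbb E_{F_0}\!\Big[D^2\frac{f_0}{f_\delta}\Big]+8n^{-4}\le4\|D\|_4^2\,e^{3\|\delta\|^2/2}+8n^{-4}\le\frac{Cc_1}n .$$
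The last step uses $\Psi\le(d/n)(k/d)^J$. For small $c_1$, the two laws of $Z_{1:n}$ are thus within $1/8$ in total variation.

**Conclusion.** For any estimator $\hat\delta$, let $\alpha_a=\mathbb P(|\hat\delta_a-\delta_a|<\Delta/2)$. The two total variation bounds give
$$\mathbb P(|\hat\delta_a-\delta_a-\Delta|<\Delta/2)\ge\alpha_a-\tfrac14-o(1).$$
The two events are disjoint, so $\alpha_a\le3/4$. Summing over $a$, as in Assouad's method,
$$\mathbb E\|\hat\delta-\delta\|^2\ge d\Delta^2/16\gtrsim\min\{\Psi,d/k\}.\qquad∎$$

### E Proof of Theorem 4

By monotonicity we may take $k=\lceil CLd/\varepsilon^2\rceil$. Reveal $Y_{1:k}$ to the learner and translate so that $\mu=0$. The attacker draws an independent $\delta^*\sim N(0,\sigma^2I_d)$ and injects $G_q$ with
$$q=\frac{1-\varepsilon}\varepsilon\Big(\frac{f_{\delta^*}}{f_0}-1\Big).$$

Suppose $\|\delta^*\|\le2r$. Then $q(z)<-1$ implies $\langle\delta^*,z\rangle<-\varepsilon/2$. This has $F_0$-probability at most $e^{-\varepsilon^2/(32r^2)}\le n^{-5}$. Since $q\ge-1/\varepsilon\ge-n$, (6) shows that the density of an observation is within $2n^{-4}$ in $L^1$ of
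$$(1-\varepsilon)(f_\delta+f_{\delta^*})+(2\varepsilon-1)f_0 .$$

This expression is symmetric in the exchangeable pair $(\delta,\delta^*)$. Swapping them therefore changes the joint law of $(\delta,\delta^*,Z_{1:n})$ by $o(1)$ in total variation. W.h.p. $\|\delta-\delta^*\|\ge r$, so every estimator has $\mathbb P(\|\hat\delta-\delta\|<r/2)\le\frac12+o(1)$. Its risk is at least $r^2/10\ge c\varepsilon^2/L$. ∎
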